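# On the Singular Values of Multi-Z-Shaped Graph Matrices with Many Layers and Arbitrary Bounded Spoke Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves a law of large numbers for the singular values of multi-Z-shaped graph matrices. We take independent input matrices with bounded entries and give the spokes an arbitrary compactly supported distribution $\Omega$. We first let the size of the inputs tend to infinity and then let the number of layers $m$ tend to infinity. We show that the distribution of the $m$-th roots of the singular values converges, and we identify the limit. It is described by the concave envelope of a function which involves only two freely independent variables.

For non-constant $\Omega$, the limit agrees with the one given by the $\circ_R$ formula of Cai and Potechin if and only if $\Omega$ is symmetric. The top of its support is an atom if and only if $\Omega$ has nonzero mean. Thus any bias in the spokes makes a positive fraction of the singular values grow at one common exponential rate. For Bernoulli spokes we compute the function in closed form.

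The main ingredient is a law of large numbers for products of bounded operators with alternating distributions, in which neighbouring factors are free and all other pairs commute. We prove it using operator scaling.

## 1 Introduction

Graph matrices are random matrices whose entries are polynomials in a few input matrices. They are a basic tool in the analysis of the sum of squares hierarchy [AMP]. Much is now known about their norms [AMP, XFQT], but their spectra have been computed for only a few shapes.

Cai and Potechin [CP20] found the limiting singular value distribution $\Omega_{Z(m)}$ of the $m$-layer Z-shaped graph matrix with $\pm1$ inputs. In [CP22] they showed that if the spokes have a distribution $\Omega$ with variance $1$ and vanishing odd moments (and satisfy a moment growth condition), then the limit becomes
$$\Omega_{Z(m)}\circ_R\Omega\circ_R\cdots\circ_R\Omega. \tag{1}$$
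Here $\circ_R$ mixes two distributions through a random orthogonal matrix, which amounts to free multiplicative convolution of their squares. Symmetric spokes therefore make the layers behave like free variables. If every spoke entry equals $1$, the matrix is instead essentially a Kronecker product, and the layers behave like classically independent variables.

These two cases obey very different laws of large numbers as $m\to\infty$. In the classical case the $m$-th roots of the singular values concentrate at one point. In the free case they spread over an interval [Ka, Tu, HM], as in Newman's triangle law [Ne]. This suggests a question. *Which law of large numbers holds when the spokes are neither symmetric nor constant, for example when they are adjacency matrices of random graphs?*

We answer this question for every compactly supported $\Omega$. When $\Omega$ is non-constant and has nonzero mean, the limit has an atom at the top of its support, as in the classical case, but it need not be a point mass.

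### 1.1 Graph Matrices

**Definition 1.1.** Let $X_1,\dots,X_m,Y_1,\dots,Y_{m-1}$ be independent symmetric $n\times n$ matrices whose entries are independent up to symmetry. The entries of the *horizontal inputs* $X_i$ have a fixed compactly supported distribution on $\mathbb R$ with variance $1$. The entries of the *spokes* $Y_i$ have a fixed compactly supported distribution $\Omega$ on $\mathbb R$.

The normalized *multi-Z-shaped graph matrix* has rows and columns indexed by $m$-tuples of distinct elements of $[n]$. Its entries are
$$M_{n,m}(u,v)=n^{-m/2}\prod_{i=1}^mX_i(u_i,v_i)\prod_{i=1}^{m-1}Y_i(v_i,u_{i+1}) \tag{2}$$
if $u$ and $v$ are disjoint, and $0$ otherwise.

**Proposition 1.2.** *For fixed $m$, the empirical distribution of the singular values of $M_{n,m}$ converges weakly in probability as $n\to\infty$. The limit $\Omega_{Z(m),\Omega}$ depends only on $m$ and $\Omega$.*

### 1.2 The Limit of Many Layers

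We write $Q^\perp=1-Q$ for a projection $Q$, and $U$ for a uniform random variable on $[0,1]$.

**Definition 1.3.** Let $\nu$ be a compactly supported distribution on $\mathbb R$ and let $x\in[0,1]$. In a von Neumann algebra with tracial state $\tau$, take a self-adjoint $g$ with distribution $\nu$ and a projection $Q$ of trace $x$ which is free from $g$. We define
$$\ell_\nu(x)=\frac12\inf_{\beta>0}\Big\{\tau\log\big(Q^\perp+Qg(Q^\perp+\beta Q)gQ\big)-x^2\log\beta\Big\}\in[-\infty,\infty).$$

**Definition 1.4.** The *concave envelope* $\widehat f$ of $f:[0,1]\to[-\infty,\infty)$ is the infimum of the affine functions lying above $f$. We take $\widehat f\,'=-\infty$ wherever $\widehat f=-\infty$. We set
$$\psi_\Omega(x)=\ell_\Omega(x)-\tfrac12\big(x+(1-x)\log(1-x)\big)$$
and let $\Lambda_\Omega$ be the distribution of $\exp\big(\widehat\psi_\Omega'(U)\big)$.

Our main result is the following.

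**Theorem 1.5.** *Let $\Omega$ be compactly supported and let $s$ have distribution $\Omega_{Z(m),\Omega}$. As $m\to\infty$, the distribution of $s^{1/m}$ converges weakly to $\Lambda_\Omega$.*

To compare this with the free case, let $\mathcal S$ be the $S$-transform of the distribution of $y^2$, where $y\sim\Omega$. Let $\Lambda^{\rm free}_\Omega$ be the distribution of $\sqrt{(1-U)/\mathcal S(-U)}$, read as $0$ when $U\ge1-\Omega(\{0\})$. This is the limit which the free law of large numbers [Tu, HM] gives for (1).

**Theorem 1.6.** *Let $\Omega$ be compactly supported, with mean $\mu$ and variance $\sigma^2>0$.*

1. *$\Lambda_\Omega=\Lambda_\Omega^{\rm free}$ if and only if $\Omega$ is symmetric.*
2. *If $\mu=0$, the largest point of the support of $\Lambda_\Omega$ is $\sigma$, and it is not an atom.*
3. *If $\mu\ne0$, the largest point of the support is $\exp\max_{0<x\le1}\psi_\Omega(x)/x$, which is greater than $\sigma$. This point is an atom, and its mass is the largest maximizer $x$.*
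4. *If $0$ is not in the support of $\Omega$, then $0$ is in the support of $\Lambda_\Omega$. In particular, $\Lambda_\Omega$ is then not a point mass.*

By the first statement, formula (1) fails for all large $m$ whenever such an $\Omega$ has a nonzero odd moment, even if its mean is $0$.

Let $H(x)=-x\log x-(1-x)\log(1-x)$, with $H=-\infty$ outside $[0,1]$.

**Theorem 1.7.** *If $\Omega$ is the Bernoulli distribution on $\{0,1\}$ with mean $p\in(0,1)$, then*
$$2\ell_\Omega(x)=pH\Big(\frac xp\Big)+pH\Big(\frac{x^2}p\Big)+(1-p)H\Big(\frac{x(1-x)}{1-p}\Big)-2H(x).$$

**Example 1.8.** Let all inputs be adjacency matrices of independent copies of $G(n,p)$, with the horizontal ones divided by $\sqrt{p(1-p)}$. Up to scaling, $M_{n,m}(u,v)$ records whether $u_1v_1u_2\cdots u_mv_m$ is a path whose $j$-th edge lies in the $j$-th graph. For $p=1/2$, numerical evaluation of the formula gives a top atom of mass about $0.20$ at about $0.56$. In contrast, $\Lambda^{\rm free}_\Omega$ has no positive atom and extends up to $1/\sqrt2$.

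**Remark 1.9.** We always take $n\to\infty$ before $m\to\infty$, and we do not treat unbounded inputs. We evaluate $\ell_\Omega$ in closed form only for symmetric and Bernoulli distributions.

### 1.3 Connection with Free Probability and Operator Scaling

As $n\to\infty$, the graph matrix becomes a product $g_1\cdots g_{2m-1}$ in which neighbouring factors are free and all other pairs commute. This mixture of free and classical independence was introduced by Młotkowski [Ml] and developed by Speicher and Wysoczański [SW]. Other matrix models for it appear in [CC], and related limiting distributions for fixed random tensor networks are studied in [HN]. This step is routine, and we leave it to Section 5.

The main work is the law of large numbers for such products, Theorem 3.1. The closest earlier results are those of Kargin [Ka], Tucci [Tu], and Haagerup and Möller [HM], which require all the factors to be free. Kargin follows the volume of a subspace as the factors are applied to it. Since the subspace is always free from the next factor, each step contributes the expression in Definition 1.3 with $\beta=1$.

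In our setting the subspace does not stay free from the next factor. However, we can restore freeness by applying an operator of determinant $1$ which commutes with all the remaining factors. This produces the infimum over $\beta$. The idea of minimizing a volume over operators of determinant $1$, so that a marginal becomes uniform, comes from Kempf and Ness [KN] and from Gurvits's operator scaling [Gu].

We also borrow Herman's use of subharmonicity [He] and the use of nearly additive times from multiplicative ergodic theory [KM]. The existence of Lyapunov distributions for cocycles in von Neumann algebras is studied in [BHL].

## 2 Preliminaries

We need some facts about determinants in von Neumann algebras and about the operators which model the layers.

### 2.1 Singular Values and Determinants

All operators are bounded and lie in a von Neumann algebra with a faithful normal tracial state $\tau$. We write $\|T\|_2^2=\tau(T^*T)$, and $[T]$ for the range projection of $T$. The *rank* of $T$ is $\tau([T])$. For $u\geq 0$ and $x\in[0,1]$, set
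$$s_u(T)=\inf\{t\ge0:\tau(1_{(t,\infty)}(|T|))\le u\},\qquad L_T(x)=\int_0^x\log s_u(T)\,du.$$
Then $s_U(T)$ has the distribution of $|T|$, the function $L_T$ is concave, and $\Delta(T)=\exp L_T(1)$ is the Fuglede–Kadison determinant.

**Proposition 2.1.** *Let $P,Q$ be projections of trace $x$.*

1. *$s_u(T^*)=s_u(T)$, $\ s_{u+v}(ST)\le s_u(S)s_v(T)$, and $s_{u+v}(S+T)\le s_u(S)+s_v(T)$.*
2. *$L_{ST}\le L_S+L_T$.*
3. *If $S=SP$ and $T=PTQ$, then $L_{ST}(x)=L_S(x)+L_T(x)$.*
4. *$L_T(x)$ is upper semicontinuous in $x$ and, for the operator norm, in $T$.*
5. *If $h$ is positive and invertible, then $\tau(Q\log h)\le2L_{h^{1/2}Q}(x)\le\tau(Q(h-1))$.*

*Proof.* The first two statements are in [FK86]. In the third, both sides are $-\infty$ if $T$ has rank less than $x$. Otherwise, polar decomposition reduces it to multiplicativity of the determinant [FK52] in the corner cut out by $Q$. The fourth holds because $\int_0^x\log(s_u(T)+\kappa)\,du$ is continuous and decreases to $L_T(x)$ as $\kappa\downarrow0$. The fifth follows from operator concavity of $\log$ and from $\log y\le y-1$. ∎

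**Definition 2.2.** A *top $x$-projection* of $T$ is a projection $P$ of trace $x$ lying between $1_{(t,\infty)}(|T^*|)$ and $1_{[t,\infty)}(|T^*|)$, where $t=s_x(T)$.

Such a projection exists in any diffuse algebra containing $T$. It satisfies $s_u(PT)=s_u(T)$ for $u<x$, and $s_u(P^\perp T)=s_{x+u}(T)$.

### 2.2 Locally Free Variables

**Definition 2.3.** Let $\Gamma$ be the group with generators $\gamma_1,\gamma_2,\dots$ and relations $\gamma_i\gamma_j=\gamma_j\gamma_i$ for $|i-j|\ge2$. It is called the *locally free group* in [VNB]. Inside its group von Neumann algebra, let $\mathcal G_j$ be generated by $\gamma_j$, and let $\mathcal A_j$ be generated by all $\gamma_i$ with $i\ge j$. Let $E_j$ be the trace-preserving conditional expectation onto $\mathcal A_j$.

These algebras are diffuse, and $\mathcal G_j\cong L^\infty[0,1]$ contains elements with any compactly supported distribution. We call an element *centered* if its trace is $0$.

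**Proposition 2.4.**

1. *The algebra generated by $\gamma_1,\dots,\gamma_j$ commutes with $\mathcal A_{j+2}$ and is classically independent of it.*
2. *Consider a product whose factors alternate between centered elements of $\mathcal G_j$ and elements of $\mathcal A_{j+1}\cap\ker E_{j+2}$. If it has at least one factor of the first kind, then it lies in $\ker E_{j+1}$.*

*Proof.* Let $\Gamma_j=\langle\gamma_i:i\ge j\rangle$. The subgroups $\langle\gamma_1,\dots,\gamma_j\rangle$ and $\Gamma_{j+2}$ commute and intersect trivially, which gives the first statement. The second follows from the normal form in the amalgamated free product $\Gamma_j=(\langle\gamma_j\rangle\times\Gamma_{j+2})*_{\Gamma_{j+2}}\Gamma_{j+1}$. ∎

**Definition 2.5.** A projection $Q\in\mathcal A_j$ is *flat in $\mathcal A_j$* if $E_{j+1}Q=\tau(Q)1$.

**Lemma 2.6.** *Let $Q$ be flat in $\mathcal A_{j+1}$, with trace $x\in(0,1)$. Then $Q$ is free from $\mathcal G_j$. If $P$ is a projection in the von Neumann algebra generated by $Q$ and $\mathcal G_j$, with $\tau(P)=x$ and $\tau(PQ)=x^2$, then $P$ is flat in $\mathcal A_j$.*

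*Proof.* By Proposition 2.4, $E_{j+1}$ annihilates every alternating product of $Q-x$ and centered elements of $\mathcal G_j$, except $Q-x$ itself. This proves freeness and shows that $E_{j+1}P=x+c(Q-x)$ for a scalar $c$. Since $\tau(PQ)=x^2+cx(1-x)$, we have $c=0$. ∎

### 2.3 Rescaling Along a Projection

For a projection $Q$ of trace $x$ and any operator $g$, put
$$b_\beta=b_\beta(Q)=\beta^{-x/2}\big(Q^\perp+\sqrt\beta\,Q\big),\qquad f_g(\beta)=L_{b_\beta gQ}(x).$$
Then $\Delta(b_\beta)=1$ and $b_\alpha b_\beta=b_{\alpha\beta}$. In the setting of Definition 1.3, we have $\ell_\nu(x)=\inf_\beta f_g(\beta)$.

If $T=TQ$, then as $\kappa\downarrow0$,
$$\tfrac12\tau\log(T^*T+\kappa)-\tfrac{1-x}2\log\kappa=\tfrac12\int_0^x\log(s_u(T)^2+\kappa)\,du\ \downarrow\ L_T(x). \tag{3}$$
The mixed moments of a free pair $g,Q$ are polynomials in $x$. Hence (3) writes $\ell_\nu$ as an infimum of continuous functions, and $\ell_\nu$ is upper semicontinuous.

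**Lemma 2.7.** *If $f_g(1)$ is finite, then $f_g$ is a smooth convex function of $\log\beta$. Its derivative is $\frac12(\tau(PQ)-x^2)$, where $P=[b_\beta gQ]$ has trace $x$. It is strictly convex if $[gQ]$ does not commute with $Q$.*

*Proof.* Finiteness implies that $gQ$ has rank $x$. Let $\chi$ be the spectral measure of $PQP$ on the range of $P$, with total mass $x$. By Proposition 2.1(3),
$$f_g(\alpha\beta)-f_g(\beta)=L_{b_\alpha P}(x)=\frac12\int\log(1-y+\alpha y)\,d\chi(y)-\frac{x^2}2\log\alpha.$$
The integrand is convex in $\log\alpha$, and strictly so for $0<y<1$. The measure $\chi$ charges $(0,1)$ unless $P$ and $Q$ commute. ∎

## 3 The Law of Large Numbers for Locally Free Variables

Fix compactly supported distributions $\nu_1,\nu_2$ on $\mathbb R$. Choose self-adjoint $g_j\in\mathcal G_j$ with distribution $\nu_1$ for odd $j$ and $\nu_2$ for even $j$. Write
$$W_m=g_1g_2\cdots g_{2m},\qquad L_m=L_{W_m},\qquad\ell=\ell_{\nu_1}+\ell_{\nu_2}.$$
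Shifting all indices by an even number preserves joint distributions, so $L_{m+k}\le L_m+L_k$. Hence
$$L=\lim_m L_m/m=\inf_m L_m/m$$
exists. It is concave and upper semicontinuous, $L(0)=0$, and $L(x)\le Kx$ for a constant $K$.

For all but countably many $u\in(0,1)$,
$$\tfrac1m\log s_u(W_m)\to L'(u). \tag{4}$$
Where $L$ is finite, this is the convergence of derivatives of concave functions. Where $L=-\infty$, it follows from $u\log s_u(W_m)\le L_m(u)$.

We call $x$ *exposed* if it is the unique maximizer of $L(y)-\lambda y$ for some $\lambda\in\mathbb R$. The goal of this section is the following theorem.

**Theorem 3.1.** *We have $L=\widehat\ell$. Moreover, $L(x)=\ell(x)$ if $x$ is exposed or $x\in\{0,1\}$.*

The equality at $x=0$ is trivial, and at $x=1$ it is multiplicativity of $\Delta$. In the next three subsections we fix $x\in(0,1)$.

### 3.1 The Lower Bound

The infimum defining $\ell_\nu$ need not be attained, so we first perturb the factors.

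**Lemma 3.2.** *Let $w$ be a Haar unitary which commutes with $g$ and is independent of it. Let $Q$ be a projection of trace $x$ which is free from $\{g,w\}$, and let $\eta>0$. Then $f_{g+\eta w}\ge f_g$, and $f_{g+\eta w}$ is finite and attains its minimum.*

*Proof.* If $T=A+zB$ with $z\in\mathbb C$, and $R=(T^*T+\kappa)^{-1}$, then
$$\partial_z\partial_{\bar z}\,\tau\log(T^*T+\kappa)=\tau\big(RB^*(1-TRT^*)B\big)\ge0.$$
By (3), the functions $z\mapsto f_{g+z\eta w}(\beta)$ and $z\mapsto f_{zg+\eta w}(\beta)$ therefore satisfy the sub-mean value inequality. Both depend only on $|z|$, because multiplying $w$ by a phase preserves the joint distribution. Comparing $z=1$ with $z=0$ gives
$$f_{g+\eta w}\ge\max(f_g,f_{\eta w}).$$

Now $f_{\eta w}(1)=x\log\eta$ is finite. The projection $wQw^*$ is free from $Q$, so it does not commute with $Q$, and $\tau(wQw^*Q)=x^2$. By Lemma 2.7, $f_{\eta w}$ is strictly convex in $\log\beta$ with a critical point at $\beta=1$. It thus tends to $+\infty$ as $\beta\to0$ or $\beta\to\infty$, and so does $f_{g+\eta w}$. ∎

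**Proposition 3.3.** *For all $m$, we have $L_m(x)\ge m\ell(x)$.*

*Proof.* Since $\mathcal G_j\cong L^\infty([0,1]^2)$, we may choose $g_j$ so that $\mathcal G_j$ also contains a Haar unitary $w_j$ independent of it. Put $\tilde g_j=g_j+\eta w_j$ and $\tilde W=\tilde g_1\cdots\tilde g_{2m}$.

Take a projection $Q_{2m+1}\in\mathcal G_{2m+1}$ of trace $x$. It is flat in $\mathcal A_{2m+1}$. Suppose that $Q_{j+1}$ is flat in $\mathcal A_{j+1}$ and has trace $x$. It is free from $\mathcal G_j$, so by Lemma 3.2 there is a $\beta$ which minimizes $f_{\tilde g_j}$. Set
$$b_j=b_\beta(Q_{j+1}),\qquad T_j=b_j\tilde g_jQ_{j+1},\qquad Q_j=[T_j].$$
By Lemma 2.7, $\tau(Q_j)=x$ and $\tau(Q_jQ_{j+1})=x^2$. By Lemma 2.6, $Q_j$ is flat in $\mathcal A_j$, so the construction continues down to $j=1$.

Since $b_j\in\mathcal A_{j+1}$, it commutes with $\tilde g_i$ for $i<j$. With $b=b_1\cdots b_{2m}\in\mathcal A_2$, we get
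$$\tilde WQ_{2m+1}=(b^{-1}Q_1)\,T_1\cdots T_{2m}.$$
Proposition 2.1(3) and Lemma 3.2 give
$$L_{\tilde W}(x)\ge L_{b^{-1}Q_1}(x)+\sum_jL_{T_j}(x)\ge L_{b^{-1}Q_1}(x)+m\ell(x).$$
Let $h=(bb^*)^{-1}\in\mathcal A_2$. Since $Q_1$ is flat and $\Delta(b)=1$, Proposition 2.1(5) gives
$$2L_{b^{-1}Q_1}(x)\ge\tau(Q_1\log h)=x\,\tau(\log h)=0.$$
Finally, let $\eta\to0$ and use Proposition 2.1(4). ∎

### 3.2 An Upper Bound for Compressions

For the upper bound we must handle projections which are not flat. We rescale such a projection repeatedly. Either it becomes nearly flat, or its volume becomes so small that flatness is no longer needed.

**Lemma 3.4.** *Let $\nu\in\{\nu_1,\nu_2\}$ and let $a>\ell_\nu(x)$ be real. There is a constant $C$ with the following property. If $g_j$ has distribution $\nu$ and $Q\in\mathcal A_{j+1}$ is a projection of trace $x$, then there is $b\in\mathcal A_{j+1}$ with $\Delta(b)=1$, $\|b^{\pm1}\|\le e^C$, and*
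$$L_{bg_jQ}(x-\varepsilon)\le a+C\varepsilon\qquad\text{for all }\varepsilon\in[0,x].$$

*Proof.* Write $g=g_j$.

*Step 1: nearly flat projections.* For a projection $Q'$ of trace $x$, let $\Phi(Q')$ be the left side of (3) with $T=b_\beta(Q')gQ'$. Fix $\beta>0$ and $\kappa\in(0,1)$ so that $\Phi(Q')<a$ when $Q'$ is free from $g$. We claim that there is $\eta>0$ such that $\Phi(Q')<a$ whenever $Q'\in\mathcal A_{j+1}$ and $\|E_{j+2}Q'-x\|_2\le\eta$.

Every word in $Q'$ and $g$ is a fixed linear combination of $1$ and alternating products of $Q'-x$ and centered polynomials in $g$. In such a product, replacing each $Q'-x$ by $Q'-E_{j+2}Q'$ changes the trace by $O(\eta)$. By Proposition 2.4, the new trace is $0$. So each mixed moment is within $O(\eta)$ of its value for a free pair. The claim follows by polynomial approximation of $\log(\cdot+\kappa)$.

*Step 2: scaling.* Let $\rho=E_{j+2}Q-x$, $h=1-\rho/2$, and $c=h^{1/2}/\Delta(h^{1/2})$. Then $c\in\mathcal A_{j+2}$, $\Delta(c)=1$, and $\|c^{\pm1}\|\le2$. We have $\tau(Q\rho)=\|\rho\|_2^2$. We also have $\tau(\log h)\ge-\|\rho\|_2^2/4$, because $\tau(\rho)=0$ and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. By Proposition 2.1(5),
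$$2L_{cQ}(x)\le-\tfrac12\|\rho\|_2^2+\tfrac x4\|\rho\|_2^2\le-\tfrac14\|\rho\|_2^2.$$

Choose an integer $J\geq 1$ with $\log(1+\|g\|)-J\eta^2/8\le a$. As long as $\|\rho\|_2>\eta$, replace $Q$ by $[cQ]$ and repeat, stopping after at most $J$ steps.

From now on, let $c\in\mathcal A_{j+2}$ be the product of the operators applied, let $Q$ be the original projection, and let $Q'=[cQ]$. Then $c$ commutes with $g$, and $\|c^{\pm1}\|\le2^J$. Consequently
$$L_{cQ}(x-\varepsilon)\le L_{cQ}(x)+J\varepsilon.$$
By Proposition 2.1(3), each step lowers $L_{cQ}(x)$ by at least $\eta^2/8$.

*Step 3: choosing $b$.* If we made $J$ steps, take $b=c$. Then $bgQ=g(cQ)$, and the bound follows from the choice of $J$.

Otherwise $\Phi(Q')<a$ and $L_{cQ}(x)\le0$. Take $b=b_\beta(Q')c$, so that $bgQ=(b_\beta(Q')gQ')(cQ)$. By (3) and Proposition 2.1(2),
$$L_{bgQ}(x-\varepsilon)\le\Phi(Q')+\tfrac\varepsilon2\log\tfrac1\kappa+J\varepsilon.\qquad∎$$

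**Proposition 3.5.** *Let $a>\ell(x)$ be real. There is a constant $C$ with the following property. Let $k\geq 1$ and $m>2k$. Let $P,Q$ be projections of trace $x$, with $P$ in the algebra generated by $\gamma_1,\dots,\gamma_{2k}$ and $Q\in\mathcal A_{2m-2k+1}$. Then*
$$L_{PW_mQ}(x-\varepsilon)\le m(a+C\varepsilon)+Ck\qquad\text{for all }\varepsilon\in[0,x].$$

*Proof.* Write $a=a_1+a_2$ with $a_i>\ell_{\nu_i}(x)$. Put $q=2m-2k$ and write $W_m=A\,g_{2k+1}\cdots g_q\,B$.

Choose a projection $Q_{q+1}\in\mathcal A_{q+1}$ of trace $x$ with $Q_{q+1}\ge[BQ]$. For $j=q,q-1,\dots,2k+1$, apply Lemma 3.4 to $g_j$ and $Q_{j+1}$ to obtain $b_j$. Put $T_j=b_jg_jQ_{j+1}$, and choose a projection $Q_j\in\mathcal A_j$ of trace $x$ with $Q_j\ge[T_j]$.

Each $b_j$ commutes with $P$ and with $g_i$ for $i<j$. Therefore
$$PW_mQ=(Pb_q^{-1})\cdots(Pb_{2k+1}^{-1})\;A\;T_{2k+1}\cdots T_q\;BQ.$$
Since $b_j\in\mathcal A_{2k+2}$ is independent of $P$, we have $s_u(Pb_j^{-1})=s_{u/x}(b_j^{-1})$. Hence $L_{Pb_j^{-1}}(x)=-x\log\Delta(b_j)=0$, and $L_{Pb_j^{-1}}(x-\varepsilon)\le\varepsilon\log\|b_j\|$.

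Now apply Proposition 2.1(2) at $x-\varepsilon$ to the whole product. Lemma 3.4 bounds the contribution of each $T_j$, and the factors $A$ and $BQ$ contribute at most $O(k)$. ∎

### 3.3 Localizing the Top Singular Subspaces

At an exposed point, the top singular subspaces of $W_m$ are nearly determined by the first and last few factors. This lets us apply Proposition 3.5.

**Lemma 3.6.** *Let $x$ be exposed and let $0<\varepsilon<x/8$. There is $k$ such that, for infinitely many $m$, there are $P,Q$ as in Proposition 3.5 with*
$$s_u(PW_mQ)\ge\tfrac18s_{u+7\varepsilon}(W_m)\qquad\text{for }0\le u\le x-8\varepsilon.$$

*Proof.* Let $\lambda$ expose $x$, so that $L'>\lambda$ on $(0,x)$ and $L'<\lambda$ on $(x,1)$. By (4), there is $\delta>0$ such that for all large $k$,
$$s_{x-\varepsilon}(W_k)\ge e^{(\lambda+2\delta)k},\qquad s_{x+\varepsilon}(W_k)\le e^{\lambda k}. \tag{5}$$
The value $L(x)$ is finite, as $L(x)\geq\lambda x$. Fix a large $k$ which also satisfies $e^{-\delta k}\le1/2$ and $L_k(x)-\varepsilon\delta k<kL(x)$. Since $L_m(x)/m\to L(x)$, there are infinitely many $m$ with
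$$L_m(x)-L_{m-k}(x)\ge L_k(x)-\varepsilon\delta k. \tag{6}$$

Fix a large such $m$ and write $W=W_m$. Let $A$ and $B$ be the products of its first and last $2k$ factors. Let $P$ and $Q$ be top $x$-projections of $A$ and $B^*$, chosen in the algebras required by Proposition 3.5. Let $P'$ be a top $x$-projection of $W$. Then $Q'=[W^*P']$ is a top $x$-projection of $W^*$, and $T=P'W=WQ'$ has rank $x$.

We first compare $P'$ with $P$. Write $W=AN$ and let $F=[NQ']$. Then $\tau(F)=x$ and $[AF]=P'$. By Proposition 2.1(3) and (6),
$$L_{AF}(x)=L_m(x)-L_{NQ'}(x)\ge L_m(x)-L_{m-k}(x)\ge L_A(x)-\varepsilon\delta k.$$
The function $\log(s_u(A)/s_u(AF))$ is nonnegative on $[0,x)$, so its integral over $[x-2\varepsilon,x-\varepsilon]$ is at most $\varepsilon\delta k$. With (5), this gives
$$s_{x-2\varepsilon}(AF)\ge e^{(\lambda+\delta)k}.$$
Inverting $AF$ on a spectral subspace, we find an operator $R$ with $\|R\|\le e^{-(\lambda+\delta)k}$ such that $AR$ is a subprojection of $P'$ of trace at least $x-2\varepsilon$. It follows that
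$$s_{3\varepsilon}(P^\perp P')\le s_\varepsilon(P^\perp AR)\le s_{x+\varepsilon}(A)\,\|R\|\le\tfrac12.$$
Thus $P'PP'\ge3/4$ on a spectral projection $P_1\le P'$ of trace at least $x-3\varepsilon$. So there is $R_1$ with $\|R_1\|\le2$ and $R_1PP'=P_1$.

The same argument applies to $W^*$, with $B^*$ in place of $A$. It gives $R_2$ with $\|R_2\|\le2$ such that $Q'QR_2$ is a projection $Q_1\le Q'$ of trace at least $x-3\varepsilon$.

Now $R_1PTQR_2=P_1TQ_1$ differs from $T$ by an operator of rank at most $6\varepsilon$. Also $s_\varepsilon(W-T)\le e^{\lambda m}$ by (5). For $u\le x-8\varepsilon$, we conclude that
$$s_{u+7\varepsilon}(W)=s_{u+7\varepsilon}(T)\le4s_{u+\varepsilon}(PTQ)\le4s_u(PWQ)+4e^{\lambda m}.$$
By (5), the left side is at least $8e^{\lambda m}$ when $m$ is large. The lemma follows. ∎

### 3.4 Proof of the Formula

*Proof of Theorem 3.1.* Proposition 3.3 and the endpoint cases give $L\ge\ell$.

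Let $x\in(0,1)$ be exposed and let $a>\ell(x)$. Lemma 3.6 and Proposition 3.5 give, for infinitely many $m$,
$$L_m(x-\varepsilon)-L_m(7\varepsilon)-\log8\le L_{PW_mQ}(x-8\varepsilon)\le m(a+8C\varepsilon)+Ck.$$
Here $k$ does not depend on $m$, and $C$ does not depend on $\varepsilon$. Hence $L(x-\varepsilon)-L(7\varepsilon)\le a+8C\varepsilon$. We have $L(x-\varepsilon)\ge(1-\varepsilon/x)L(x)$ by concavity, and $L(7\varepsilon)\le7K\varepsilon$. Letting $\varepsilon\to0$ gives $L(x)\le a$. Thus $L(x)=\ell(x)$.

For all but countably many $\lambda$, the function $L(x)-\lambda x$ has a unique maximizer. For these $\lambda$, we have shown that
$$\sup_x\,(L(x)-\lambda x)=\sup_x\,(\ell(x)-\lambda x).$$
Both sides are continuous in $\lambda$, so they agree for all $\lambda$. The same affine functions therefore lie above $L$ and above $\ell$. Since $L$ is concave and upper semicontinuous, $L=\widehat\ell$. ∎

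## 4 Analyzing the Function $\ell_\nu$

In this section we prove Theorems 1.6 and 1.7. Throughout, $g$ is self-adjoint with distribution $\nu$, and $Q$ is a projection of trace $x$ which is free from $g$.

### 4.1 Compressions by a Free Projection

The first identity below is a standard case of subordination [Bi]. We obtain both identities from Voiculescu's liberation derivation [Vo].

**Lemma 4.1.** *Let $0<x<1$ and let $h$ be a positive invertible function of $g$. Let $R=Q(QhQ)^{-1}Q$, with the inverse taken on the range of $Q$, and let $\omega=(1-x)/\tau(R)$. For every bounded function $f$ of $g$,*
$$\tau(Rf)=\tau\Big(\frac f{h+\omega}\Big),\qquad\tau\big((Q-x)gRg\big)=\omega\,\tau\Big(\frac g{h+\omega}\Big)^2.$$

*Proof.* Define a derivation by $\partial Q=0$ and $\partial f=f\otimes1-1\otimes f$ for functions $f$ of $g$. By freeness, $(\tau\otimes\tau)\partial$ vanishes on alternating products of centered elements, and so on all words. Expanding $R$ in a Neumann series extends this to words containing $R$, with $\partial R=R\otimes hR-Rh\otimes R$.

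Apply this to $Rf$. Since $\tau(Rh)=x$, we get $\tau(Rf(h+\omega))=\tau(f)$, which is the first identity.

Now apply it to $Q^\circ gRg$, where $Q^\circ=Q-x$, and write $\xi=\tau(Rg)$. Since $\tau(Q^\circ)=\tau(Q^\circ g)=0$, we get
$$\tau(Q^\circ gRg)=\xi\,\tau(Q^\circ gRh)+\tau(Q^\circ gR)\big(\tau(g)-\tau(hRg)\big).$$
The first identity gives $\tau(hRg)=\tau(g)-\omega\xi$. From $RQ=R$ and $RhQ=Q$, we get $\tau(Q^\circ gR)=(1-x)\xi$ and $\tau(Q^\circ gRh)=x\omega\xi$. The right side is therefore $\omega\xi^2$. ∎

**Corollary 4.2.** *For every bounded function $h\ge0$ of $g$ and every $x\in[0,1]$,*
$$2L_{h^{1/2}Q}(x)=\inf_{\omega>0}\big\{\tau\log(h+\omega)-(1-x)\log\omega\big\}-H(x). \tag{7}$$

*Proof.* The cases $x=0,1$ are immediate. Otherwise, replace $h$ by $h+t$ with $t>0$. Taking $f=h+t$ in Lemma 4.1 shows that the $\omega$ of that lemma is the minimizer in (7). Taking $f=1$ then shows that both sides have derivative $\tau(R)$ in $t$. Both sides equal $x\log t+o(1)$ as $t\to\infty$, so they agree for all $t>0$. Now let $t\downarrow0$. ∎

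Let $\ell^0_\nu(x)=f_g(1)=L_{gQ}(x)$, so that $\ell_\nu\le\ell^0_\nu$. Put $r=1-\nu(\{0\})$. For $0<x<r$, let $\omega(x)>0$ solve $\int\frac{y^2}{y^2+\omega}\,d\nu(y)=x$. Differentiating (7) recovers Kargin's formula [Ka],
$$2(\ell^0_\nu)'(x)=\log\frac{x\,\omega(x)}{1-x}=-\log\mathcal S_\nu(-x), \tag{8}$$
where $\mathcal S_\nu$ is the $S$-transform of $g^2$.

By (7), $\ell^0_\nu$ is continuous as a map $[0,r]\to[-\infty,\infty)$ and equals $-\infty$ on $(r,1]$. It is concave, because $\mathcal S_\nu$ is nonincreasing [HM, Lemma 1].

**Corollary 4.3.** *For $0<x<r$, the infimum defining $\ell_\nu(x)$ may be restricted to $\beta\le1$. Moreover,*
$$\ell_\nu(x)=\ell^0_\nu(x)\iff\int\frac y{y^2+\omega(x)}\,d\nu(y)=0.$$

*Proof.* Take $h=g^2+t$ in Lemma 4.1 and let $t\downarrow0$. Then $gRg$ increases to $[gQ]$, and $\omega\to\omega(x)$. This gives
$$\tau([gQ]Q)-x^2=\omega(x)\Big(\int\frac y{y^2+\omega(x)}\,d\nu(y)\Big)^2.$$
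Both statements now follow from Lemma 2.7. ∎

### 4.2 Special Cases: Semicircular and Bernoulli Distributions

The standard semicircular distribution $\mathrm{sc}$ is symmetric, and $\mathcal S_{\rm sc}(z)=1/(1+z)$. By (8) and Corollary 4.3,
$$\ell_{\rm sc}(x)=\frac12\int_0^x\log(1-u)\,du=-\tfrac12\big(x+(1-x)\log(1-x)\big). \tag{9}$$
Hence $\psi_\Omega=\ell_{\rm sc}+\ell_\Omega$, and Theorem 3.1 applies to $\psi_\Omega$.

*Proof of Theorem 1.7.* Here $g$ is a projection of trace $p$, so
$$Qg(Q^\perp+\beta Q)gQ=QgQ-(1-\beta)(QgQ)^2=(QgQ)\cdot Q(1-g+\beta g)Q.$$
We apply (7) to each of the two commuting factors, using
$$\inf_{z>0}\{a\log(1+z)-c\log z\}=aH(c/a)\qquad(a>0).$$
The first factor contributes $pH(x/p)-H(x)$. For the second, include the term $-x^2\log\beta$ and substitute $\beta=z\omega$. Its contribution is the infimum over $z,\omega>0$ of
$$\big[p\log(1+z)-x^2\log z\big]+\big[(1-p)\log(1+\omega)-\big(1-p-x(1-x)\big)\log\omega\big]-H(x).$$
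The two brackets have infima $pH(x^2/p)$ and $(1-p)H\big(x(1-x)/(1-p)\big)$. Adding the contributions gives the formula. ∎

### 4.3 The General Case

The top atom comes from a logarithmic term in $\ell_\nu$ near $x=0$.

**Lemma 4.4.** *Let $\nu$ have mean $\mu$ and variance $\sigma^2>0$. As $x\to0$,*
$$\ell_\nu(x)=\begin{cases}x\log\sigma+O(x^2)&\text{if }\mu=0,\\[2pt] x\log\sigma+\frac12x^2\log\frac1x+O(x^2)&\text{if }\mu\ne0.\end{cases}$$

*Proof.* We first note that $\|QfQ\|\le2\sqrt x\,\|f\|$ for every centered function $f$ of $g$. In the free product Hilbert space, let $\Pi$ project onto the words which begin with a centered function of $g$. Then $\Pi^\perp f\Pi^\perp=0$ and $\Pi Q\Pi=x\Pi$. The bound follows from $QfQ=Q\Pi fQ+Q\Pi^\perp f\Pi Q$.

For $0<\beta\le1$, let $T_\beta=Qg^2Q-(1-\beta)(QgQ)^2$. By the bound above,
$$\|T_\beta-(\sigma^2+\beta\mu^2)Q\|=O(\sqrt x).$$
By freeness, $\tau(QgQg)=x\mu^2+x^2\sigma^2$, so $\tau(T_\beta)=x(\sigma^2+\beta\mu^2)+O(x^2)$. Both estimates are uniform in $\beta$. Expanding the logarithm to second order on the range of $Q$ and using Corollary 4.3, we get
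$$2\ell_\nu(x)=\inf_{0<\beta\le1}\Big\{x\log(\sigma^2+\beta\mu^2)+x^2\log\tfrac1\beta\Big\}+O(x^2).$$

This proves the case $\mu=0$. If $\mu\ne0$, taking $\beta=x$ gives the upper bound. For the lower bound, let $c=\log(1+\mu^2/\sigma^2)$. Then $\log(1+\beta\mu^2/\sigma^2)\ge c\beta$, and $cx\beta+x^2\log(1/\beta)\ge x^2\log(c/x)$. ∎

*Proof of Theorem 1.6.* Write $\psi=\psi_\Omega$ and $r=1-\Omega(\{0\})$.

1. Let $\psi^0=\ell_{\rm sc}+\ell^0_\Omega$. This function is upper semicontinuous and concave, it is strictly concave on $(0,r)$, and $\psi\le\psi^0$. By (8), $\Lambda^{\rm free}_\Omega$ is the distribution of $\exp((\psi^0)'(U))$. If $\Omega$ is symmetric, Corollary 4.3 gives $\psi=\psi^0$ on $[0,r)$, so $\Lambda_\Omega=\Lambda^{\rm free}_\Omega$.

   Conversely, if the two distributions agree, then $\widehat\psi=\psi^0$ on $[0,r)$. Every $x\in(0,r)$ is then exposed, so $\psi(x)=\psi^0(x)$ by Theorem 3.1. By Corollary 4.3, $\int y/(y^2+\omega)\,d\Omega(y)=0$ for all $\omega>0$. Expanding at $\omega=\infty$ shows that all odd moments vanish, so $\Omega$ is symmetric.

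2. Let $\mu=0$. Jensen's inequality gives $\ell_\Omega(x)\le\ell^0_\Omega(x)\le x\log\sigma$, and (9) gives $\ell_{\rm sc}(x)\le-x^2/4$. Together with Lemma 4.4, this yields
$$x\log\sigma-O(x^2)\le\widehat\psi(x)\le x\log\sigma-x^2/4$$
for small $x$. So $\widehat\psi$ has slope $\log\sigma$ at $0$ and is not linear on any interval starting at $0$.

3. Let $\mu\ne0$. By Lemma 4.4, $\psi(x)/x$ tends to $\log\sigma$ as $x\to0$ and is strictly larger than $\log\sigma$ for small $x$. By upper semicontinuity, it has a maximum $\lambda_*>\log\sigma$ and a largest maximizer $x_*>0$. Hence $\widehat\psi(x)=\lambda_*x$ on $[0,x_*]$.

   If $x_*<x_1<1$, then $\psi(x)-\lambda_*x\le-\delta$ on $[x_1,1]$ for some $\delta>0$. The affine function $\lambda_*x-\delta(x-x_1)$ then lies above $\psi$, so $\widehat\psi(x)<\lambda_*x$ for $x>x_1$. The atom at $e^{\lambda_*}$ therefore has mass exactly $x_*$.

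4. For invertible $T$, the Schur complement formula for $T^*T$ gives
$$L_{TQ}(x)=\log\Delta(T)+L_{(T^*)^{-1}Q^\perp}(1-x).$$
Apply this to $T=b_\beta(Q)g$, and note that $b_\beta(Q)^{-1}=b_\beta(Q^\perp)$. If $\Omega'$ is the distribution of $g^{-1}$, Lemma 4.4 gives
$$\ell_\Omega(1-y)=\ell_\Omega(1)+\ell_{\Omega'}(y)=\ell_\Omega(1)+O(y).$$
By (9), $\psi(1-y)-\psi(1)=\frac y2\log\frac1y+O(y)$. Since $\widehat\psi(1)=\psi(1)$, we have $\widehat\psi'(x)\to-\infty$ as $x\to1$. Thus $0$ is in the support of $\Lambda_\Omega$. By the previous two statements, the support also contains a positive point. ∎

## 5 Connection with Graph Matrices

It remains to identify the limit of the graph matrix as $n\to\infty$. We take $\nu_1=\mathrm{sc}$ and $\nu_2=\Omega$ in Section 3. The following theorem contains Proposition 1.2.

**Theorem 5.1.** *For fixed $m$, the empirical distribution of the singular values of $M_{n,m}$ converges weakly in probability to the distribution of $|g_1g_2\cdots g_{2m-1}|$.*

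We use the moment formula of Speicher and Wysoczański [SW, Proposition 4.2 and Theorem 5.2]. In our setting it states that
$$\tau(g_{j_1}\cdots g_{j_N})=\sum_\pi\prod_{V\in\pi}\kappa_{|V|}(g_{j(V)}). \tag{10}$$
Here $\kappa_k$ is the $k$-th free cumulant. The sum is over partitions $\pi$ of $[N]$ such that the index $j$ has a constant value $j(V)$ on each block $V$, and distinct blocks $V,V'$ cross only if $|j(V)-j(V')|\ge2$.

*Proof of Theorem 5.1.* On $(\mathbb R^n)^{\otimes m}$, let $\tilde X_i$ act as $n^{-1/2}X_i$ on the $i$-th factor. Let $D_i$ be diagonal, with entry $Y_i(w_i,w_{i+1})$ at $w\in[n]^m$. The entries of
$$M'=\tilde X_1D_1\tilde X_2\cdots D_{m-1}\tilde X_m$$
are given by (2) for all $u,v\in[n]^m$.

Pad $M_{n,m}$ with $O(n^{m-1})$ zero rows and columns. It then differs from $M'$ in $O(n^{2m-1})$ entries, each of size $O(n^{-m/2})$. By the Hoffman–Wielandt inequality, it suffices to treat $M'$. Centering the entries of the $X_i$ changes $M'$ by rank at most $mn^{m-1}$, so we may assume that they have mean $0$.

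Consider the expected normalized trace of a word in the $\tilde X_i$ and $D_i$, in which $\tilde X_i$ occurs $k_i$ times. In each term of its expansion, the $i$-th coordinate makes a closed walk of length $k_i$ on $[n]$. The normalizing factor is $\prod_in^{-k_i/2-1}$.

A term has zero expectation unless each walk uses each of its edges at least twice. Such a walk visits at most $k_i/2+1$ vertices. Equality holds exactly when it traverses a tree, using each edge twice. These traversals correspond to non-crossing pairings $\pi_i$ of the occurrences of $\tilde X_i$. Up to an error of $O(1/n)$, we may keep only the terms in which every walk has this form and different walks have disjoint vertex sets.

In such a term, two occurrences of $D_i$ use the same entry of $Y_i$ exactly when no pair of $\pi_i$ or $\pi_{i+1}$ separates them. This divides the occurrences of $D_i$ into classes, which do not cross each other. The expected normalized trace therefore tends to
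$$\sum_{\pi_1,\dots,\pi_m}\ \prod_{i=1}^{m-1}\ \prod_{\text{classes }V\text{ of }D_i}\int y^{|V|}\,d\Omega(y). \tag{11}$$

Now replace $\tilde X_i$ by $g_{2i-1}$ and $D_i$ by $g_{2i}$, and apply (10). Since $g_{2i-1}$ is semicircular, its blocks form a non-crossing pairing $\pi_i$. The blocks of $g_{2i}$ may not cross $\pi_i$ or $\pi_{i+1}$, so they form an arbitrary non-crossing partition of each class. Summing free cumulants over the partitions of a class gives the corresponding moment of $\Omega$. Hence (10) equals (11).

The same count applies to a product of two traces. Up to $O(1/n)$, only the terms in which the two traces use disjoint vertex sets contribute, and their expectations factor. So the variance of each normalized trace is $O(1/n)$. All moments of $M'M'^T$ therefore converge in probability. The limit is compactly supported, so this proves the theorem. ∎

We can now complete the proof of the main result.

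*Proof of Theorem 1.5.* Let $Z_m=g_1\cdots g_{2m-1}$. By Theorem 5.1, $s_U(Z_m)$ has distribution $\Omega_{Z(m),\Omega}$. With $C=\max(\|g_1\|,\|g_2\|)$, we have
$$C^{-1}s_u(W_m)\le s_u(Z_m)\le C\,s_u(W_{m-1}).$$
By (4), (9) and Theorem 3.1, $s_u(Z_m)^{1/m}\to\exp\big(\widehat\psi_\Omega'(u)\big)$ for almost every $u\in[0,1]$. Hence $s_U(Z_m)^{1/m}$ converges in distribution to $\Lambda_\Omega$. ∎
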